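\documentclass[fleqn,11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.57cm]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Sph}{\mathbb S^{m-1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\LSE}{LSE}
\DeclareMathOperator{\softplus}{sp}

\begin{document}
\title{The Cost of Adding Two Deep Log-Sum-Exp Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Deep Log-Sum-Exp (Deep-LSE) network of Conti and Morelli is a universal approximator of convex functions, although its layers communicate through a single scalar. We show that this universality can be exponentially expensive even for the sum of two small Deep-LSE networks. Our target is the payoff of two calls on realized variance, in even dimension $d\ge4$. Each call is approximated to any accuracy with $d+2$ neurons. For their sum on a product of two balls, and uniform error $\varepsilon$ below an absolute constant, the logarithm of the least number of neurons is of order $\log d+d\log(1+1/(d\varepsilon))$. Under independent Gaussian returns, a sufficiently small fixed relative mean error takes $\exp(\Theta(\sqrt d))$ neurons. The lower bounds hold for all depths, widths, weights and temperatures. An input convex network with $2d+2$ softplus units attains any accuracy on the same target, so the two architectures are exponentially separated.
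\end{abstract}

\section{Introduction}

Networks that are convex by construction let a statistician impose a shape restriction without solving a constrained problem. \citet{CM} introduce one such model, the Deep-LSE network, to carry an implied volatility curve from a liquid option market to an illiquid one. It combines the Input Convex Neural Network (ICNN) of \citet{AXK} with the log-sum-exp models of \citet{CGP}. Its distinctive feature is that every layer, however wide, passes one number to the next. \citet{CM} prove universal approximation in every dimension and build a sieve estimator on it. Their theorem gives no bound on the size of the network, so it leaves open what the scalar state costs. A scalar state is no obstacle to universality for ICNNs either, since one unit per layer represents any maximum of affine functions \citep{CSZ}.

Known limitations of convex networks are mainly of two kinds: (i) results on exact representation with a given depth or architecture \citep{GMSG,BBHRY}; (ii) bounds on size at any depth. In the second group, \citet{HL} derive exponential lower bounds for input convex maxout networks from extension complexity. \citet{HKS} count affine pieces to show that ReLU ICNNs approximate $x^2$ exponentially less efficiently than convex networks with maxout or log-sum-exp gates and a vector state.

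Neither method measures the cost of a scalar state. The first applies to vector states as well. The second does not survive positive temperatures, at which two neurons approximate $x^2$ to any accuracy.

We measure this cost on the simplest operation that preserves convexity, which is addition. Two ICNNs are added by placing them side by side. A Deep-LSE network has nowhere to keep the first summand while it computes the second. We prove that no choice of parameters gets around this difficulty for the portfolio of two variance calls
\[
F(x,y)=\tfrac12(|x|^2-1)_++\tfrac12(|y|^2-1)_+,\qquad x,y\in\R^m,\quad m\ge2 .
\]

Our contribution has two parts. First, we give a lower bound on the size of every Deep-LSE network that approximates $F$. On $\{|x|\le2,|y|\le2\}$, a uniform error $\varepsilon\le c$ requires $(1+c/(m\varepsilon))^{(m-1)/8}$ neurons, where $c>0$ is an absolute constant. Under independent Gaussian returns, even a small constant relative mean error requires $e^{\sqrt m/32}$ neurons. Each summand needs only $2m+2$. Second, we give a construction that matches the logarithm of the least size up to a constant factor in both settings.

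The argument closest to ours is that of \citet{BBHRY}, who show that monotone ReLU networks cannot approximate $\max(r,s)$ because their gradients are isotonic. We show that a Deep-LSE network of moderate size behaves, on a random plane, like a monotone network in the radii $|x|$ and $|y|$. The local form of our target is $r_++s_+$, which monotone networks do compute, so a different obstruction is needed. Exponential separations by width are known for exact computation by monotone arithmetic circuits \citep{AJS}. Radial targets are familiar from depth separations \citep{ES}, and counting spherical caps is classical in polyhedral approximation \citep{BI}.

Section \ref{sec:model} sets out the model and the target. Section \ref{sec:size} states the bounds and their consequences, and Section \ref{sec:end} discusses what remains open. All proofs are in Appendix \ref{app}.

\section{Deep-LSE Networks and Variance Calls}\label{sec:model}

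For $T>0$, let $\LSE_T(s_1,\dots,s_K)=T\log\sum_k e^{s_k/T}$. A Deep-LSE network on $\R^d$ is a function $f=z_L+c_{\rm out}$, where $z_0=0$ and, for $\ell=1,\dots,L$,
\begin{equation}\label{eq:net}
z_\ell=\LSE_{T_\ell}\big(s^{(\ell)}_1,\dots,s^{(\ell)}_{K_\ell}\big),\qquad
s^{(\ell)}_k(v)=\alpha^{(\ell)}_kz_{\ell-1}(v)+\ip{a^{(\ell)}_k}{v}+b^{(\ell)}_k .
\end{equation}
The temperatures $T_\ell$ and the recursion weights $\alpha_k^{(\ell)}$ are positive, and no other restriction is imposed. We may take $\alpha^{(1)}_k=1$. Every $z_\ell$ is smooth and convex. The \emph{size} of the network is its number of neurons, $N=\sum_\ell K_\ell$. We omit the superscript $(\ell)$ when the layer is clear.

Throughout, $d=2m$ with $m\ge2$, $v=(x,y)\in\R^m\times\R^m$, $|\cdot|$ is the Euclidean norm, $t_\pm=\max(\pm t,0)$, and
\[
g(x)=\tfrac12(|x|^2-1)_+,\qquad F(x,y)=g(x)+g(y),\qquad \Omega=\{|x|\le2,\ |y|\le2\}.
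\]
If $x$ lists $m$ normalized returns of an asset, then $|x|^2$ is its realized variance and $g(x)$ is the payoff of a variance call. We write $V\sim N(0,I_{2m}/m)$ for independent Gaussian returns on two assets. Both calls are then at the money. The range and the Lipschitz constant of $F$ on $\Omega$ are bounded independently of $m$.

A single call is cheap to represent.

\begin{example}[One variance call]\label{ex:one}
There are two-layer Deep-LSE networks $g_T$ of size $2m+2$ that converge to $g$ as $T\to\infty$, uniformly on compact sets and in $L^1$ of every Gaussian law.
\end{example}

For comparison, let $\softplus(t)=\log(1+e^t)$. In a \emph{softplus ICNN}, each unit applies $\softplus$ to an affine function of the input plus a nonnegative combination of earlier units. The output is an affine function plus a nonnegative combination of units.

\begin{lemma}[Comparison with ICNNs]\label{lem:icnn}
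Every Deep-LSE network of size $N$ is a softplus ICNN with at most $N$ units. Moreover, $F$ is a limit, in both senses of Example \ref{ex:one}, of softplus ICNNs with two hidden layers and $4m+2$ units.
\end{lemma}

\section{The Size of a Sum}\label{sec:size}

\subsection{Lower Bound}

The difficulty of $F$ lies in a thin shell around $|x|=|y|=1$, where the two strikes cross. For $0<w<1$, let $\mu_w$ be the law of $(r\theta_1,r'\theta_2)$, where $r,r'$ are uniform on $[1-w,1+w]$, $\theta_1,\theta_2$ are uniform on the unit sphere $\Sph$, and all four are independent.

\begin{theorem}[Lower bound on a shell]\label{thm:shell}
There is an absolute constant $c_0\in(0,1/2)$ with the following property. Let $m\ge2$ and $0<w\le c_0$. If a Deep-LSE network $f$ satisfies $\int|f-F|\,d\mu_w\le c_0w$, then
\[
N^4\ \ge\ \sum_{\ell=1}^LK_\ell^4\ \ge\ \Big(1+\frac{c_0}{mw}\Big)^{(m-1)/2}.
\]
\end{theorem}

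Informally, the reason is as follows. Unless the network is very large, none of its linear terms is aligned with the radial directions at a typical point. A sharp radial kink must then lie along a level set of the state. Once the state contains the kink at $|x|=1$, it increases with $|x|$ beyond that kink. Its level sets are therefore tilted, and they cannot follow the second kink $|y|=1$.

The proof rests on two lemmas. The first attributes the nonlinearity of $f$ to its layers. Fix a point $u$, and set
\begin{gather}
\pi^{(\ell)}_k=e^{(s^{(\ell)}_k(u)-z_\ell(u))/T_\ell},\qquad \beta_L=1,\qquad
\beta_{\ell-1}=\beta_\ell\sum_k\pi^{(\ell)}_k\alpha^{(\ell)}_k,\notag\\
D_\ell(v)=\beta_\ell\big(z_\ell(v)-z_\ell(u)-\ip{\nabla z_\ell(u)}{v-u}\big).\label{eq:D}
\end{gather}
We use the random utility form of the logit model \citep{McF}: if $G_1,\dots,G_K$ are independent standard Gumbel variables shifted to have mean zero, then $\E\max_k(s_k+TG_k)=\LSE_T(s)$, and the maximizer is $k$ with probability proportional to $e^{s_k/T}$.

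\begin{lemma}[Contribution of one layer]\label{lem:layer}
In layer $\ell$, let $\tilde s_k=s_k+T_\ell G_k$, let $J$ maximize $\tilde s_k(u)$, and let $R(v)=\max_k\tilde s_k(v)-\tilde s_J(v)\ge0$. Then $\beta_\ell\,\E\alpha_J=\beta_{\ell-1}$ and
\[
D_\ell(v)-D_{\ell-1}(v)=\beta_\ell\,\E R(v)\qquad\text{for all }v .
\]
In particular, $0=D_0\le D_1\le\dots\le D_L$.
\end{lemma}

The second lemma shows that alignment with a radial direction is rare. Let $\Psi(t)$ be the uniform probability of a cap $\{\theta\in\Sph:\ip{\theta}{o}\ge t\}$, where $|o|=1$.

\begin{lemma}[Spherical caps]\label{lem:cap}
Let $m\ge2$.

\emph{(i)} The ratio $\Psi(t)/(1-t^2)^{(m-1)/2}$ is nonincreasing on $[0,1)$ and lies in $[1/(\pi m),1/2]$.

\emph{(ii)} Let $\tau>0$ and $0\le\kappa<1$ satisfy $\kappa\tau^2\le1/(2m)$. Let $Y\subset\Sph$ and $\phi:Y\to\R$. Suppose that for each $\theta\in Y$ there is $\omega\perp\theta$ with $|\omega|\le1/\tau$ such that
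\[
\ip{\theta+\omega}{\theta'}\ge1-\kappa\qquad\text{whenever }\theta'\in Y\text{ and }\phi(\theta')\le\phi(\theta).
\]
Then $Y$ lies in a cap of probability at most $(1+\tau^2)^{-(m-1)/2}$.
\end{lemma}

The lemmas are proved in Appendix \ref{app:lemmas} and the theorem in Appendix \ref{app:lower}.

\subsection{Uniform Approximation}

Let $\mathcal N_m(\varepsilon)$ be the least size of a Deep-LSE network $f$ with $\sup_\Omega|f-F|\le\varepsilon$. The universal approximation theorem of \citet{CM} says that this number is finite. The next result, proved in Appendix \ref{app:uniform}, determines its logarithm up to a constant factor.

\begin{theorem}[Size for uniform error]\label{thm:uniform}
There are absolute constants $c,C>0$ such that, for all $m\ge2$ and $0<\varepsilon\le c$,
\[
\max\Big\{2m,\ \Big(1+\frac{c}{m\varepsilon}\Big)^{(m-1)/8}\Big\}\ \le\ \mathcal N_m(\varepsilon)\ \le\
\Big(\frac m\varepsilon\Big)^{C}\Big(1+\frac{C}{m\varepsilon}\Big)^{(m-1)/2}.
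\]
Consequently, up to absolute constant factors,
\[
\log\mathcal N_m(\varepsilon)\ \asymp\ \log m+m\log\Big(1+\frac1{m\varepsilon}\Big).
\]
\end{theorem}

For $1/m\le\varepsilon\le c$, this reads $\log\mathcal N_m(\varepsilon)\asymp\log m+1/\varepsilon$. Networks of size polynomial in $d$ therefore have error at least of order $1/\log d$. For fixed $m$, the size grows at least like $\varepsilon^{-(m-1)/8}$, while the ICNN of Lemma \ref{lem:icnn} does not grow at all.

\begin{example}[Two small networks with a large sum]\label{ex:sum}
Let $\varepsilon=c/(2m)$, and choose $T$ so that $g_T(x)+g_T(y)$ is within $\varepsilon$ of $F$ on $\Omega$. Both summands have size $2m+2$. Every Deep-LSE network within $\varepsilon$ of their sum on $\Omega$ has size at least $\mathcal N_m(c/m)\ge2^{(m-1)/8}$.
\end{example}

\subsection{Gaussian Returns}

Gaussian returns concentrate on a shell of width of order $m^{-1/2}$. Theorem \ref{thm:shell} therefore also applies to typical inputs, at a relative accuracy that does not depend on the dimension. The proof is in Appendix \ref{app:gauss}.

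\begin{theorem}[Size for mean error]\label{thm:gauss}
There are absolute constants $\rho_0,C>0$ with the following properties. For every $m\ge2$, a Deep-LSE network with $\E|f(V)-F(V)|\le\rho_0\,\E F(V)$ has size at least $e^{\sqrt m/32}$. For every $\rho\in(0,1)$ and all sufficiently large $m$, some Deep-LSE network of size at most $e^{C\sqrt m/\rho}$ satisfies $\E|f(V)-F(V)|\le\rho\,\E F(V)$.
\end{theorem}

\subsection{Sieve Estimation and Transfer Learning}

The growth condition in the consistency theorem of \citet{CM} eventually forces $N\le n$, where $n$ is the sample size. Consider any sieve with $N\le n$, regression function $F$ and design $V$. By Theorem \ref{thm:gauss}, every estimator in the sieve has relative mean error above $\rho_0$ as long as $n<e^{\sqrt m/32}$, even without noise.

The same example limits transfer learning. Take $g(x)$ as the source function and $F$ as the target. The source and the correction $g(y)$ both have small networks. Yet no fine-tuning within the class \eqref{eq:net} reaches relative mean error $\rho_0$ unless the network is enlarged to $e^{\sqrt m/32}$ neurons. Keeping the correction in a second network removes this obstruction.

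\section{Concluding Remarks}\label{sec:end}

Every Deep-LSE network is an ICNN of no greater size, while the reverse simulation can cost exponentially many neurons, even approximately. The loss already occurs for one addition.

Our results need $d\ge4$ and do not bear on the one-dimensional smile fits of \citet{CM}. The constants in the lower bounds are very small and have not been optimized. We have also not determined the exact exponent of $1/\varepsilon$ in fixed dimension, which lies between $(m-1)/8$ and $m/2+O(1)$.

\appendix
\section{Proofs}\label{app}

\subsection{Small Networks}

\begin{proof}[Proof of Example \ref{ex:one}]
Let $T\ge1$. The $2m$ affine functions $\pm\sqrt{mT}\,x_i-T\log(2m)$, at temperature $T$, give
\[
z_1(x)=T\log\Big(\frac1m\sum_{i=1}^m\cosh\big(\sqrt{m/T}\,x_i\big)\Big).
\]
By Taylor expansion, $z_1\to|x|^2/2$ uniformly on compact sets. Hence $g_T=\LSE_{1/T}(z_1-\frac12,\,z_1/T)$ converges to $g$ in the same sense. Since $\cosh t\le e^{t^2/2}$, we have $0\le g_T\le1+m|x|^2$, and dominated convergence gives the $L^1$ statement.
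\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:icnn}]
Order the neurons of a layer so that $\alpha_1\le\dots\le\alpha_K$. Put $U_k=(\LSE_T(s_k,\dots,s_K)-s_k)/T$. Then
\[
U_K=0,\qquad U_k=\softplus\big(U_{k+1}+(s_{k+1}-s_k)/T\big),\qquad z_\ell=s_1+TU_1 .
\]
The coefficient of $z_{\ell-1}$ in $s_1$ and in each $s_{k+1}-s_k$ is nonnegative. The first claim follows by induction on $\ell$.

For the second claim, $2m$ units compute
\[
Q_T(x)=2T\sum_i\big(\softplus(x_i/\sqrt T)+\softplus(-x_i/\sqrt T)-2\log2\big)=4T\sum_i\log\cosh\frac{x_i}{2\sqrt T}.
\]
We have $0\le Q_T\le|x|^2/2$, and $Q_T\to|x|^2/2$ uniformly on compact sets. One more unit gives $T^{-1}\softplus(T(Q_T-\frac12))\to g$. Add the two copies for $x$ and $y$.
\end{proof}

\subsection{Layers and Caps}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:layer}]
Let $\bar\alpha=\sum_k\pi_k\alpha_k$ and $\bar a=\sum_k\pi_ka_k$. Since $\Prob(J=k)=\pi_k$, we have $\beta_\ell\E\alpha_J=\beta_\ell\bar\alpha=\beta_{\ell-1}$. Also $\E\max_k\tilde s_k(v)=z_\ell(v)$, and
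\[
\E\tilde s_J(v)=\E\tilde s_J(u)+\sum_k\pi_k\big(s_k(v)-s_k(u)\big)
=z_\ell(u)+\bar\alpha\big(z_{\ell-1}(v)-z_{\ell-1}(u)\big)+\ip{\bar a}{v-u}.
\]
Subtract, substitute $\bar a=\nabla z_\ell(u)-\bar\alpha\nabla z_{\ell-1}(u)$, and multiply by $\beta_\ell$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cap}]
(i) Let $I=\int_0^\pi\sin^{m-2}\varphi\,d\varphi\le\pi$. The substitution $\sin\varphi=r\sqrt{1-t^2}$ gives
\[
\Psi(t)=\frac1I\int_0^{\arccos t}\sin^{m-2}\varphi\,d\varphi
=\frac{(1-t^2)^{(m-1)/2}}{I}\int_0^1\frac{r^{m-2}\,dr}{\sqrt{1-r^2(1-t^2)}} .
\]
The last integral is nonincreasing in $t$ and at least $1/(m-1)$. Finally, $\Psi(0)=1/2$.

(ii) Put $t=(1-\kappa)/\sqrt{1+\tau^{-2}}$. In a nonempty finite subset of $Y$, apply the hypothesis at a point $\theta$ where $\phi$ is largest. Every $\theta'$ in the subset then satisfies $\ip{o}{\theta'}\ge t$ with $o=(\theta+\omega)/|\theta+\omega|$. By compactness of the sphere, a single $o$ works for all of $Y$. We have
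\[
1-t^2\le\frac{1+2\kappa\tau^2}{1+\tau^2}\le\frac{1+1/m}{1+\tau^2},
\]
so (i) gives $\Psi(t)\le\frac12\sqrt e\,(1+\tau^2)^{-(m-1)/2}$.
\end{proof}

\subsection{Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:shell}]
Put
\[
\delta=\frac w{25},\qquad\eta=10^{-5}\delta,\qquad\sigma=\frac12\sqrt{\frac\eta m},\qquad\tau=10^{-4}\,\frac\sigma\delta .
\]
For small $c_0$ we have $\tau^2\ge c_0/(mw)$. It therefore suffices to derive a contradiction from
\begin{equation}\label{eq:small}
\sum_\ell K_\ell^4<(1+\tau^2)^{(m-1)/2}.
\end{equation}

\medskip\noindent\textbf{Step 1: test points.}
Let $\theta_1,\theta_2$ be independent and uniform on $\Sph$, and put $e_1=(\theta_1,0)$ and $e_2=(0,\theta_2)$. Write $\partial_i$ for the derivative along $e_i$, and $P$ for the orthogonal projection onto $\{e_1,e_2\}^\perp$. Given $\theta_1,\theta_2$, let $\xi$ be uniform on the sphere of radius $\sqrt\eta$ in that subspace.

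A coordinate $X$ of a uniform unit vector in dimension $n=2m-2$ has $\E X^2=1/n$ and $\E X^4\le3/n^2$. The Paley--Zygmund inequality gives $\Prob(X^2\ge1/(2n))\ge1/12$. By symmetry,
\begin{equation}\label{eq:PZ}
\Prob_\xi\big(\ip a\xi\ge\sigma|Pa|\big)\ge\tfrac1{24}\qquad\text{for every }a\in\R^{2m}.
\end{equation}

For $r_1,r_2\in[1,1+\eta/8]$ and $p,q\in\{-1,0,10,20\}$, define the grid point
\[
[p,q]=(r_1+p\delta)e_1+(r_2+q\delta)e_2 .
\]
Call $(\theta_1,\theta_2)$ \emph{accurate} if, at all sixteen grid points,
\begin{equation}\label{eq:acc}
\big|f([p,q])-\delta(p_++q_+)\big|\le\eta,\qquad
\E_\xi\big|f([p,q]+\xi)-\delta(p_++q_+)\big|\le\eta .
\end{equation}
We claim that $r_1,r_2$ can be fixed so that accuracy has probability at least $1/2$.

At $[p,q]$ and at $[p,q]+\xi$, the value of $F$ differs from $\delta(p_++q_+)$ by at most $\eta/4+\eta/2+(21\delta)^2$. This is at most $0.8\eta$ for small $c_0$. Now draw $r_1,r_2$ independently and uniformly. Each of the $32$ random points $[p,q]$ and $[p,q]+\xi$ has a law that is invariant under separate rotations of $x$ and $y$, and its two radii lie in $[1-w,1+w]$. The radii have joint density at most $(16/\eta)^2$. Indeed, given the norms of the two blocks of $\xi$, the $i$th radius is a function of $r_i$ with derivative at least $1/2$. Each law is therefore at most $(32w/\eta)^2\mu_w$, and $w/\eta$ is an absolute constant.

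For small $c_0$, the expected sum of $|f-F|$ over the $32$ points is thus at most $0.1\eta$. Fix $r_1,r_2$ for which this bound holds conditionally. Markov's inequality proves the claim.

From now on, let
\[
u=[10,10],\qquad v_0=[0,0],\qquad v_1=[-1,10],\qquad v_2=[10,-1],
\]
and define $\beta_\ell$ and $D_\ell$ by \eqref{eq:D} at this point $u$.

\medskip\noindent\textbf{Step 2: choice of the plane.}
For layer $\ell$, let
\[
\mathcal C_\ell=\Big\{\frac{a_j-a_k}{\alpha_j-\alpha_k}:\ \alpha_j>\alpha_k\Big\}.
\]
This set does not depend on $\theta_1,\theta_2$. For $\gamma\in\mathcal C_\ell$, put $\nu(\gamma)=\beta_{\ell-1}(\nabla z_{\ell-1}(u)+\gamma)$ and
\begin{equation}\label{eq:H}
H_\gamma(v)=\beta_{\ell-1}\big(z_{\ell-1}(v)-z_{\ell-1}(u)+\ip\gamma{v-u}\big)=D_{\ell-1}(v)+\ip{\nu(\gamma)}{v-u}.
\end{equation}
If $\gamma$ comes from the pair $(j,k)$, then
\begin{equation}\label{eq:pair}
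s_j-s_k=\frac{\alpha_j-\alpha_k}{\beta_{\ell-1}}\,H_\gamma+\text{constant}.
\end{equation}
This identity is where the scalar state enters: all comparisons in a layer involve the same function $D_{\ell-1}$.

We look for an accurate pair $(\theta_1,\theta_2)$ that satisfies the following conditions for every layer and for $i=1,2$.
\begin{itemize}
\item[(a)] $\partial_ih(v_i)\ge-\tau|P\nabla h(v_i)|$ for each $h=s_j-s_k$ with $j\ne k$ and $\alpha_j\ge\alpha_k$, and for each $h=\ip{\gamma-\gamma'}{\cdot}$ with $\gamma,\gamma'\in\mathcal C_\ell$.
\item[(b)] $\ip\chi{e_i}\le\max\{1,\tau|P\chi|\}$ for each $\chi=\nu(\gamma)-\nabla f(u)$ with $\gamma\in\mathcal C_\ell$.
\end{itemize}
Consider one of these inequalities, say with $i=1$. Fix $\theta_2$, and let $Y$ be the set of $\theta=\theta_1$ for which the pair is accurate and the inequality fails. A prime marks the grid points built from another $\theta'\in Y$.

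In (a), the function $h$ is convex and does not depend on $\theta$. For $\theta\in Y$, the $x$-block of $-\nabla h(v_1)$ is a positive multiple of $\theta+\omega$ for some $\omega\perp\theta$ with $|\omega|\le1/\tau$. If $h(v_1')\le h(v_1)$, convexity gives $\ip{\nabla h(v_1)}{v_1'-v_1}\le0$, that is, $\ip{\theta+\omega}{\theta'}\ge1$. So Lemma \ref{lem:cap}(ii) applies with $\phi(\theta)=h(v_1)$ and $\kappa=0$.

In (b), for $\theta\in Y$ the $x$-block of $\chi$ equals $\lambda(\theta+\omega)$ with $\lambda>1$, $\omega\perp\theta$ and $|\omega|\le1/\tau$. Take $\phi(\theta)=-z_{\ell-1}(u)-\ip\gamma u$. If $\theta'\in Y$ and $\phi(\theta')\le\phi(\theta)$, then $D_{\ell-1}\le D_L$ and the accuracy of both pairs give
\[
0\le H_\gamma(u')\le D_L(u')+\ip{\nu(\gamma)}{u'-u}=f(u')-f(u)+\ip\chi{u'-u}\le2\eta+\ip\chi{u'-u}.
\]
Since $u'-u=(r_1+10\delta)(\theta'-\theta,0)$, it follows that $\ip{\theta+\omega}{\theta'}\ge1-2\eta$. Lemma \ref{lem:cap}(ii) applies with $\kappa=2\eta$, because $2\eta\tau^2=10^{-18}/(2m)$.

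Each inequality thus excludes a set of accurate pairs of probability at most $(1+\tau^2)^{-(m-1)/2}$. A layer with $K$ neurons contributes at most $2\big(3\binom K2+\binom K2^2\big)\le K^4/2$ inequalities. By \eqref{eq:small}, the excluded pairs have total probability less than $1/2$. We fix an accurate pair that satisfies (a) and (b).

\medskip\noindent\textbf{Step 3: estimates on this plane.}
By convexity, $\partial_1f(u)$ lies between the slopes of the chords from $[0,10]$ to $u$ and from $u$ to $[20,10]$, and likewise for $\partial_2f(u)$. So \eqref{eq:acc} gives $|\partial_if(u)-1|\le\eta/(5\delta)$. Using \eqref{eq:acc} again, together with $\E_\xi\xi=0$, we get
\begin{equation}\label{eq:DL}
\big|D_L([p,q])-\delta(p_-+q_-)\big|\le7\eta,\qquad
\big|\E_\xi D_L([p,q]+\xi)-\delta(p_-+q_-)\big|\le7\eta .
\end{equation}
Define
\[
A_\ell=D_\ell(v_1)/\delta,\qquad B_\ell=D_\ell(v_2)/\delta .
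\]
These measure how much of each kink has been built by layer $\ell$. Both sequences are nondecreasing, start at $0$, and end above $0.999$.

For any smooth convex $h$, \eqref{eq:PZ} implies $\sigma|P\nabla h(v)|\le24\,\E_\xi(h(v+\xi)-h(v))_+$. For $f$ at $u$, the right side is at most $48\eta$. For $D_{\ell-1}$ at $v_i$, it is at most $24\,\E_\xi D_L(v_i+\xi)\le25\delta$. Hence
\begin{equation}\label{eq:tan}
\tau|P\nabla f(u)|\le0.01,\qquad\tau|P\nabla D_{\ell-1}(v_i)|\le0.01\quad(i=1,2).
\end{equation}
Write $\nu_i=\ip\nu{e_i}$. By (b) and \eqref{eq:tan}, every $\nu=\nu(\gamma)$ satisfies
\begin{equation}\label{eq:up}
\nu_i\le3+\tau|P\nu|\qquad(i=1,2).
\end{equation}

Let $\mathcal R_\ell$ be the set of vectors $\nu=\nu(\gamma)$, $\gamma\in\mathcal C_\ell$, with $\tau|P\nu|\le0.01$. For $\nu,\nu'\in\mathcal R_\ell$, we claim that
\begin{equation}\label{eq:rad}
A_{\ell-1}-0.03\le\nu_1\le3.01,\qquad B_{\ell-1}-0.03\le\nu_2\le3.01,\qquad|\nu_i-\nu_i'|\le0.02 .
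\end{equation}
The two upper bounds follow from \eqref{eq:up}. The last bound follows from (a) for $\pm\ip{\gamma-\gamma'}\cdot$, since $\nu-\nu'=\beta_{\ell-1}(\gamma-\gamma')$. For the first lower bound, (a) holds for $H_\gamma$ by \eqref{eq:pair}. With \eqref{eq:H} and \eqref{eq:tan}, it gives
\[
\nu_1+\partial_1D_{\ell-1}(v_1)\ge-0.02 .
\]
By convexity and \eqref{eq:DL},
\[
\delta\,\partial_1D_{\ell-1}(v_1)\le D_{\ell-1}([0,10])-D_{\ell-1}(v_1)\le7\eta-\delta A_{\ell-1}.
\]
Together these give $\nu_1\ge A_{\ell-1}-0.03$. The second lower bound is symmetric.

\medskip\noindent\textbf{Step 4: what one layer can add.}
Define $\epsilon_\ell\ge0$ by
\[
\delta\epsilon_\ell=(D_\ell-D_{\ell-1})(v_0)+25\,\E_\xi(D_\ell-D_{\ell-1})(u+\xi).
\]
The sum over $\ell$ telescopes, so \eqref{eq:DL} gives $\sum_\ell\epsilon_\ell\le182\eta/\delta<0.002$. We prove that
\begin{equation}\label{eq:inc}
\begin{aligned}
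B_\ell-B_{\ell-1}&\le\epsilon_\ell+\max_{\nu\in\mathcal R_\ell}(\nu_2-10\nu_1+0.01)_+,\\
A_\ell-A_{\ell-1}&\le\epsilon_\ell+\max_{\nu\in\mathcal R_\ell}(\nu_1-10\nu_2+0.01)_+,
\end{aligned}
\end{equation}
where an empty maximum is $0$. By symmetry, it suffices to prove the first line.

Fix the Gumbel variables of Lemma \ref{lem:layer}, and let $k$ maximize $\tilde s_k(v_2)$. If $k=J$, then $R(v_2)=0$. Otherwise we use that, for every $v$,
\begin{equation}\label{eq:compare}
R(v)\ge\tilde s_k(v)-\tilde s_J(v)=R(v_2)+(s_k-s_J)(v)-(s_k-s_J)(v_2).
\end{equation}

\emph{Case 1: $\alpha_k\ge\alpha_J$.} The function $h=s_k-s_J$ is convex, and $u-v_2=11\delta e_2$. By (a) and \eqref{eq:PZ}, with probability at least $1/24$ over $\xi$,
\[
h(u+\xi)-h(v_2)\ge11\delta\,\partial_2h(v_2)+\ip{\nabla h(v_2)}\xi\ge(\sigma-11\delta\tau)|P\nabla h(v_2)|\ge0 .
\]
Since $R\ge0$, \eqref{eq:compare} gives $R(v_2)\le24\,\E_\xi R(u+\xi)$.

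In the remaining cases $\alpha_k<\alpha_J$. Let $\gamma\in\mathcal C_\ell$ come from the pair $(J,k)$, and write $H=H_\gamma$ and $\nu=\nu(\gamma)$. By \eqref{eq:pair}, \eqref{eq:compare} and \eqref{eq:H},
\begin{equation}\label{eq:down}
R(v_2)\le R(v)+\frac{\alpha_J-\alpha_k}{\beta_{\ell-1}}\big(H(v)-H(v_2)\big),\qquad H(v_2)\ge-11\delta\nu_2 .
\end{equation}

\emph{Case 2: $\nu\notin\mathcal R_\ell$.} Then $\sigma|P\nu|>100\delta$. By \eqref{eq:DL} and Markov's inequality, $D_{\ell-1}(u+\xi)>\delta$ has probability at most $7\cdot10^{-5}$. Apply \eqref{eq:PZ} to $-\nu$ and use \eqref{eq:up}. With probability at least $1/25$,
\[
H(u+\xi)\le\delta-\sigma|P\nu|\le-33\delta-11\delta\tau|P\nu|\le H(v_2).
\]
So \eqref{eq:down} gives $R(v_2)\le25\,\E_\xi R(u+\xi)$.

\emph{Case 3: $\nu\in\mathcal R_\ell$.} By \eqref{eq:H} and \eqref{eq:DL}, $H(v_0)\le7\eta-10\delta(\nu_1+\nu_2)$. Taking $v=v_0$ in \eqref{eq:down} gives
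\[
R(v_2)\le R(v_0)+\frac{\alpha_J}{\beta_{\ell-1}}\,\delta\,(\nu_2-10\nu_1+0.01)_+ .
\]

In all cases, therefore,
\[
R(v_2)\le R(v_0)+25\,\E_\xi R(u+\xi)+\frac{\alpha_J}{\beta_{\ell-1}}\,\delta\max_{\nu\in\mathcal R_\ell}(\nu_2-10\nu_1+0.01)_+ .
\]
Multiply by $\beta_\ell/\delta$ and average over the Gumbel variables. Lemma \ref{lem:layer} yields \eqref{eq:inc}.

\medskip\noindent\textbf{Step 5: neither kink can come first.}
If $A_{\ell-1}\ge1/2$, then \eqref{eq:rad} gives $\nu_2-10\nu_1+0.01\le3.02-4.7<0$ on $\mathcal R_\ell$. By \eqref{eq:inc} and symmetry,
\begin{equation}\label{eq:block}
A_{\ell-1}\ge\tfrac12\ \Longrightarrow\ B_\ell-B_{\ell-1}\le\epsilon_\ell,\qquad
B_{\ell-1}\ge\tfrac12\ \Longrightarrow\ A_\ell-A_{\ell-1}\le\epsilon_\ell .
\end{equation}
Let $\ell$ be the first layer with $\max(A_\ell,B_\ell)\ge1/2$, and suppose without loss of generality that $A_\ell\ge1/2$. Summing \eqref{eq:block} over the later layers gives $B_\ell\ge B_L-0.002>0.99$. The second implication then gives $A_\ell>0.99$ as well. Layer $\ell$ thus raises both sequences by more than $0.49$.

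By \eqref{eq:inc}, there are $\nu,\nu'\in\mathcal R_\ell$ with $\nu_2-10\nu_1>0.47$ and $\nu_1'-10\nu_2'>0.47$. Adding these and using \eqref{eq:rad},
\[
0.94<(\nu_2-\nu_2')+(\nu_1'-\nu_1)-9(\nu_1+\nu_2')\le0.04+0.54 .
\]
This contradiction refutes \eqref{eq:small}.
\end{proof}

\subsection{Uniform Approximation}\label{app:uniform}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
\emph{Lower bounds.} Take $c=c_0^2$ and apply Theorem \ref{thm:shell} with $w=\varepsilon/c_0$. This gives the second term of the maximum. If $N<2m$, some unit vector $v$ is orthogonal to every $a_k^{(\ell)}$. Then $f(2v)=f(0)$, whereas $F(2v)\ge1$ and $F(0)=0$. This is impossible for $\varepsilon<1/2$.

\emph{Upper bound.} We average random max-affine functions, by the sampling method of Maurey and \citet{Bar}. Define $t\in(0,1)$ by $t^{-2}=1+(m-1)\varepsilon$, so that $t^{-2}\le m$, and let $K=\lceil1/\Psi(t)\rceil$. Then $1\le K\Psi(t)\le2$, and Lemma \ref{lem:cap}(i) gives
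\[
K\le2\pi m\Big(1+\frac1{(m-1)\varepsilon}\Big)^{(m-1)/2}.
\]
Let $\zeta_1,\dots,\zeta_K$ be independent and uniform on $\Sph$, and put
\[
M(x)=t^{-1}\max_k\ip{\zeta_k}x_+,\qquad\psi(x)=\tfrac12\big(M(x)^2-1\big)_+ .
\]
The variable $M(x)^2$ has the law of $|x|^2Z$, where the law of $Z$ does not depend on $x$.

If $s^2=t^2(1\pm a\varepsilon)$, then $(1-s^2)/(1-t^2)=1\mp a/(m-1)$. The monotonicity in Lemma \ref{lem:cap}(i) therefore gives, for $a\ge0$,
\begin{align*}
\Prob(Z>1+a\varepsilon)&\le K\Psi(t)\Big(1-\frac a{m-1}\Big)_+^{(m-1)/2}\le2e^{-a/2},\\
\Prob(Z<1-a\varepsilon)&\le\exp\Big(-K\Psi(t)\Big(1+\frac a{m-1}\Big)^{(m-1)/2}\Big)\le e^{-\sqrt a}.
\end{align*}
The first line uses a union bound. The second uses independence and Bernoulli's inequality. Integrating in $a$ gives $\E|Z-1|\le6\varepsilon$, so $|\E\psi(x)-g(x)|\le12\varepsilon$ for $|x|\le2$.

On this ball, $\psi$ takes values in $[0,2m]$ and is $2m$-Lipschitz. Apply Hoeffding's inequality on a net of mesh $\varepsilon/(8m)$ with at most $(33m/\varepsilon)^m$ points. This yields $n=O(m^3\varepsilon^{-2}\log(m/\varepsilon))$ realizations of $\psi$ whose average is within $\varepsilon$ of $\E\psi$ on the whole ball.

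Let $r$ range over the points $1,1+\sqrt\varepsilon,1+2\sqrt\varepsilon,\dots$ in $[1,2\sqrt m]$, and replace each realization by
\[
\tilde\psi(x)=\max\Big\{0,\ \max_{r,k}\Big(\frac rt\ip{\zeta_k}x-\frac{r^2+1}2\Big)\Big\}.
\]
This is a maximum of $O(K\sqrt{m/\varepsilon})$ affine functions. It comes from tangents to a parabola, so $0\le\tilde\psi\le\psi$ everywhere and $\psi-\tilde\psi\le\varepsilon$ on the ball.

A layer whose recursion weights all equal $1$ adds a log-sum-exp of affine functions to the state. Use one such layer for each of the $2n$ terms $\tilde\psi(x)/n$ and $\tilde\psi(y)/n$. Choose the temperatures so small that the total excess over the maxima is at most $\varepsilon$. The resulting network has size $O(nK\sqrt{m/\varepsilon})$ and error at most $29\varepsilon$ on $\Omega$. It also satisfies
\begin{equation}\label{eq:growth}
0\le f(v)\le1+m|v|^2\qquad\text{for all }v\in\R^{2m}.
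\end{equation}
Replacing $\varepsilon$ by $\varepsilon/29$ proves the upper bound.

The last assertion follows by taking logarithms. Changing the constant in $\log(1+c/(m\varepsilon))$ changes it by at most a constant factor, and $\log(1/\varepsilon)\le m\log(1+1/(m\varepsilon))$.
\end{proof}

\subsection{Gaussian Returns}\label{app:gauss}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Write $V=(X,X')$. The density of $|X|$ is proportional to $r^{m-1}e^{-mr^2/2}$. By Stirling's formula its value at $1$ is of order $\sqrt m$, and its logarithmic derivative is $O(\sqrt m)$ for $|r-1|\le1/(2\sqrt m)$. On this interval the density is therefore at least $c_1\sqrt m$, with $c_1>0$ absolute.

Take $w=c_0/\sqrt m$. Then $\mu_w$ is at most $(2c_0c_1)^{-2}$ times the law of $V$. Since $|X|^2$ has mean $1$ and variance $2/m$, we also have $\E F(V)=\frac12\E\big||X|^2-1\big|\le m^{-1/2}$. With $\rho_0=4c_0^4c_1^2$, the hypothesis thus implies $\int|f-F|\,d\mu_w\le c_0w$. Theorem \ref{thm:shell} gives
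\[
N\ge(1+m^{-1/2})^{(m-1)/8}\ge e^{\sqrt m/32}.
\]

For the converse, the central limit theorem and the variance bound give $\sqrt m\,\E F(V)\to1/\sqrt\pi$. Take the network of Appendix \ref{app:uniform} with error $\rho/(4\sqrt m)$ on $\Omega$. Its size is at most $e^{C\sqrt m/\rho}$ for an absolute $C$. By Gaussian concentration, $\Prob(V\notin\Omega)\le2e^{-m/2}$. So \eqref{eq:growth} and the Cauchy--Schwarz inequality bound the mean error outside $\Omega$ by $O(me^{-m/4})$. The total is at most $\rho\,\E F(V)$ for large $m$.
\end{proof}

\end{document}
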